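# RELAY: Moving the Plans of a Smooth Policy at Its Wasserstein Speed in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm starts for robot policies depend on consecutive plans being close. No exact sampler can bring two plans closer, in root mean square, than the Wasserstein distance between their laws. We present RELAY, a training-free sampler that matches the Wasserstein length of the policy along a path of observations. We assume that the path does not depend on the sampler's randomness, that the scores satisfy Lipschitz bounds, and that eighth moments are bounded. The scores must be available along the path to inverse-polynomial uniform accuracy. Every plan is then within total variation $\varepsilon$ of its intended law, and each root-mean-square plan change is at most the $W_2$ length travelled plus $\varepsilon$. The running time is polynomial in the dimension, the regularity bounds, the length, the number of replans, and $1/\varepsilon$. No log-concavity, isoperimetric inequality, or mixing time is needed.

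RELAY carries a state and queries intermediate observations, and we show that both are necessary. On a planar example, every sufficiently accurate fixed-noise sampler has a plan change of at least the square root of the length, up to a constant. With polynomially many queries of inverse-polynomial accuracy to the two endpoint denoisers alone, the best worst-case plan change is $\Theta(\sqrt{d/\log d})$ times the $W_\infty$ bound between the endpoints, in dimension $d$.

## 1 Introduction

A receding-horizon policy draws a new plan whenever it receives an observation. BATON (Anonymous, 2027) accelerates this draw by starting a parallel solver from the previous denoising trajectory. Its Proposition 1 shows that the transport defect of this initializer is at least the change of the plan. To bound that change, its analysis assumes that the plan is Lipschitz in the observation when the noise is held fixed.

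This assumption mixes a property of the policy with a property of the sampler. The policy specifies a distribution of plans for each observation. The sampler decides how draws from neighbouring distributions are paired. If the distribution moves little, can an efficient sampler make the plan move equally little?

Optimal transport gives the best pairing, but the usual ways of computing it, from grids or from samples, have a cost exponential in the dimension. Fixing the noise gives a cheap pairing, whose near-Lipschitz guarantees need a regular target (Chewi et al., 2026). Annealed Langevin dynamics follows a moving non-log-concave distribution in polynomial time (Guo et al., 2025), but the sample diffuses far from its starting point on the way.

The policy network offers one further resource. It can be evaluated at observations between the old one and the new one. Along such a path, the least-energy velocity field solves a Poisson equation. Solving that equation accurately by simulation can take as long as mixing. We show that an accurate solution is unnecessary, because the slowly converging part of the field has almost no effect on the density.

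RELAY turns this observation into an algorithm. It estimates the Poisson potential with auxiliary random walks and accepts small proposals in proportion to the estimated gain in potential. We show that:

1. For smooth policies along a fixed observation path, RELAY keeps the law of every plan up to $\varepsilon$ and changes the plan by at most the Wasserstein length plus $\varepsilon$, in polynomial time (Theorem 1).
2. No fixed-noise sampler has this guarantee, even with unlimited computation (Proposition 3).
3. If only the endpoint denoisers can be queried, with polynomial budget and precision, a factor of order $\sqrt{d/\log d}$ over their $W_\infty$ bound is necessary and sufficient (Theorem 2).

These results concern the attainable plan change and do not give a low-latency sampler. Earlier work, including the ideas that RELAY borrows, is reviewed in Appendix A.

## 2 Transporting a Plan Along the Policy Path

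### 2.1 Policy paths and plan change

Let $(p_s)_{s\in[0,n]}$ be a fixed family of positive $C^1$ probability densities on $\mathbb R^d$, with $d\ge2$ and scores $b_s=\nabla\log p_s$. Integer values of $s$ are replans, and the other values are interpolated observations. We write $\|\cdot\|$ for the Euclidean norm, $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$ for a random vector $V$, and $Z,Z'$ for independent standard Gaussian vectors.

**Assumption 1 (Regularity).** *There is $B\ge1$ such that, for all $s,s',x,y$,*

$$\|b_s(x)-b_s(y)\|\le B\|x-y\|,\qquad \|b_s(x)-b_{s'}(x)\|\le B|s-s'|(1+\|x\|),$$

*and $\int(1+\|x\|)^8p_s(x)\,dx\le B^8$.*

The constant $B$ will affect the running time but not the plan change. The Wasserstein length of replan $r$ is

$$\ell_r=\sup\sum_iW_2(p_{s_i},p_{s_{i+1}}),\tag{1}$$

where the supremum is over partitions of $[r-1,r]$. The sampler is given a finite bound $\bar\ell\ge\max\{1,\sum_r\ell_r\}$.

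A query of *accuracy* $\xi$ returns $b_s(x)$ with an error of norm at most $\xi$. The error may depend on the past, but not on the sampler's future randomness. Running time counts queries, real arithmetic, and Gaussian and uniform draws.

A diffusion policy fits this model as follows. Let its plan law $\mu$ be supported in the ball of radius $R$, and let

$$D_t(x)=\mathbb E[A\mid A+\sqrt t\,Z=x],\qquad A\sim\mu,$$

be its denoiser, which a flow-matching network provides after rescaling. The density $\mu*\mathcal N(0,tI)$ satisfies

$$b(x)=\frac{D_t(x)-x}{t},\qquad \nabla b(x)=\frac{\operatorname{Cov}(A\mid x)}{t^2}-\frac It.\tag{2}$$

Its score is therefore $(R^2/t^2+1/t)$-Lipschitz, however many modes $\mu$ has. The target is this density at a small final noise level $t=\sigma^2$.

### 2.2 One transport step

RELAY divides each replan into $N$ steps. It also uses a noise scale $\rho$, a clipping level $K$, a walk length $T$, and a number of walks $m$. Fix step $k$, and write $p=p_{k/N}$ and $p'=p_{(k+1)/N}$, with scores $b$ and $b'$.

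The change in log density, up to a constant and after clipping, is

$$g(x)=\operatorname{clip}_{[-K/N,\,K/N]}\int_0^1\langle b'(ux)-b(ux),x\rangle\,du.\tag{3}$$

Let $X\sim p$, $Y=X+\rho Z$, and $Y'=X+\rho Z'$. Write $q$ for the density of $Y$, and $q'$ for the same smoothing of $p'$. Let $P$ be the Markov kernel from $Y$ to $Y'$. A step of $P$ draws $X$ from its posterior and adds fresh noise. For $\rho^2B\le1/2$ this posterior is strongly log-concave, so it is easy to sample.

To assess a point $y$, run $T$ steps of $P$ from $y$ and sum $g$ over the $T$ posterior draws. Let $\hat\phi(y)$ be the average of $m$ independent such sums. From its state $y_k$, RELAY proposes $y'\sim P(y_k,\cdot)$, computes fresh independent estimates at both points, and sets

$$y_{k+1}=\begin{cases}y'&\text{with probability }\big(\hat\phi(y')-\hat\phi(y_k)\big)_+,\\ y_k&\text{otherwise.}\end{cases}\tag{4}$$

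This probability is at most $\kappa=2TK/N$, and we choose $N$ so that $\kappa\le1$. The auxiliary walks are discarded after each step.

### 2.3 Output

Given a first plan $a_0\sim p_0$, RELAY starts from $y_0=a_0+\rho Z$. At replan $r\ge1$ it outputs $a_r=\Pi(y_{rN})$, where $\Pi$ projects onto the ball of radius $H=8B^2/\varepsilon$. The only state passed between replans is $y_{rN}$, and replan $r$ queries only $s\in[r-1,r]$. Appendix B sets the parameters and implements the steps from score queries.

## 3 Analysis

We first analyze one step with exact posterior draws and exact values of $g$. Appendix C contains the proofs.

**The density after one step.** Let $Q$ be the kernel of Eq. (4), and let $\alpha(y,y')$ be its acceptance probability averaged over the walks. Write $\|\alpha\|_2$ for the $L^2$ norm of $\alpha(Y,Y')$, and set

$$W=W_2(p,p'),\qquad \zeta=\frac{2B^{12}}{NK^3}+\frac{8B^6}{N^2},\qquad c=(1+\sqrt\kappa)W+\rho\sqrt{\kappa\zeta}+\frac{\rho\kappa}{\sqrt m}.\tag{5}$$

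Our parameters make the sum of $c-W$ over all steps small.

**Proposition 1 (One step).** *Under Assumption 1, with $\kappa\le1$,*

$$\|qQ-q'\|_{L^1}\le\zeta+\frac{c}{\rho\sqrt T},\qquad \rho\|\alpha\|_2\le c.$$

No spectral gap appears in the first bound. A density change caused by a small displacement has little weight on functions that $P$ relaxes slowly. Stopping the walks before they mix therefore loses little mass.

**The displacement in one step.** A proposal has length about $\rho\sqrt{2d}$. Its contribution to the mean motion is much smaller. Define

$$v(y)=\mathbb E[y_{k+1}-y_k\mid y_k=y],\qquad \bar\alpha(y)^2=\int\alpha(y,y')^2P(y,dy'),$$

and $I(y)^2=\mathbb E[\|b(X)\|^2\mid Y=y]$.

**Proposition 2 (Drift and fluctuation).** *Under the same assumptions,*

$$\|v(y)\|\le\big(\rho+\rho^2I(y)\big)\bar\alpha(y).$$

*If $y_k\sim q$, then $\mathbb E\|y_{k+1}-y_k\|^2\le4\rho^2d\,\|\alpha\|_2$.*

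The leading drift term has $L^2$ norm at most $c$, with constant one. The dimension enters only terms that vanish with $\rho$.

**The whole path.** Summing over the steps gives our main result.

**Theorem 1 (Plan change at Wasserstein speed).** *Let the path satisfy Assumption 1, let $\varepsilon\in(0,1)$, and let $a_0\sim p_0$. RELAY outputs plans such that, for every $1\le r\le n$,*

$$\operatorname{TV}(\operatorname{Law}(a_r),p_r)\le\varepsilon,\qquad \|a_r-a_{r-1}\|_2\le\ell_r+\varepsilon.\tag{6}$$

*Its running time, the norms of its query points, and the inverse of the query accuracy it needs are bounded by a polynomial in $d,n,B,\bar\ell,1/\varepsilon$.*

The length is the right benchmark for each individual path. Any process with $A_s\sim p_s$ satisfies

$$\sum_i\|A_{s_{i+1}}-A_{s_i}\|_2\ge\sum_iW_2(p_{s_i},p_{s_{i+1}}),$$

so its root-mean-square variation over a replan is at least $\ell_r$. When the path is a Wasserstein geodesic, the bound in Eq. (6) is the optimal transport cost plus $\varepsilon$.

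**Corollary 1 (Diffusion policies).** *Let $o$ range over a convex set. Let $\mu_o$ be supported in the ball of radius $R$, and put $p_o=\mu_o*\mathcal N(0,\sigma^2I)$. Suppose that*

$$\|D_{\sigma^2}(x;o)-D_{\sigma^2}(x;o')\|\le B_0(1+\|x\|)\|o-o'\|,\qquad W_2(p_o,p_{o'})\le L\|o-o'\|.$$

*For any fixed observations $o_0,\dots,o_n$, revealed one at a time with steps of norm at most $\Delta$, and any $a_0\sim p_{o_0}$, RELAY achieves*

$$\operatorname{TV}(\operatorname{Law}(a_r),p_{o_r})\le\varepsilon,\qquad\|a_r-a_{r-1}\|_2\le L\|o_r-o_{r-1}\|+\varepsilon.$$

*Its running time and required inverse accuracy are polynomial in $d,n,R,1/\sigma,B_0,L,\Delta,1/\varepsilon$.*

This follows by interpolating the observations linearly and using Eq. (2). If some fixed-noise sampler of $p_o$ is $L$-Lipschitz in $o$, as BATON assumes, then the Wasserstein hypothesis holds with the same $L$. RELAY needs only this consequence for the laws.

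## 4 Removing Either Ingredient

### 4.1 Without a carried state

A *fixed-noise sampler* outputs $\mathcal A(o,\omega)$, where the seed $\omega$ is drawn once. We allow any measurable $\mathcal A$ and any seed distribution.

Consider a symmetric object whose observed orientation is $o\in\mathbb R/\pi\mathbb Z$. Put $e_o=(\cos o,\sin o)$ and

$$p_o=\tfrac12\mathcal N(e_o,\sigma^2I)+\tfrac12\mathcal N(-e_o,\sigma^2I),\qquad \sigma^2=\frac1{32\log(4n)}.$$

Let $o_r=\pi r/n$, with $n\ge3$.

**Proposition 3 (Fixed noise).** *Every fixed-noise sampler with total variation error at most $1/(4n)$ at each observation has $\|a_r-a_{r-1}\|_2\ge(2n)^{-1/2}$ for some $r\le n$. With the same error, RELAY achieves $\|a_r-a_{r-1}\|_2\le4/n$ for every $r$, in time polynomial in $n$.*

Half a turn restores the observation and exchanges the modes, so a sampler without memory must jump between them somewhere.

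### 4.2 Without intermediate observations

An *endpoint sampler* receives $a\sim\mu*\mathcal N(0,\sigma^2I)$ and must output $a'$ with law close to $\nu*\mathcal N(0,\sigma^2I)$. It can query the denoisers of $\mu$ and $\nu$ at any point and any noise level. Recall that $W_\infty(\mu,\nu)\le\eta$ means that some coupling moves every plan by at most $\eta$.

**Theorem 2 (Endpoint queries).**

*(a) Let $\mu,\nu$ be supported in the ball of radius $R$, with $W_\infty(\mu,\nu)\le\eta$ for a known $\eta\le2R$. There is an endpoint sampler with total variation error at most $\varepsilon$ and*

$$\|a'-a\|_2\le5\eta\sqrt{d/\log d}+\varepsilon.$$

*Its running time and required inverse accuracy are polynomial in $d,R,1/\sigma,1/\varepsilon$.*

*(b) Fix $C\ge1$ and let $d$ be large. Put $R=3\sqrt d$, $\sigma=d^{-1/2}$, and $\eta=8\sqrt{(C+1)\log d}$. There is a collection of paths $(\mu_s)_{s\in[0,1]}$ in the ball of radius $R$ such that*

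- *$W_\infty(\mu_s,\mu_{s'})\le\eta|s-s'|$, and*
- *the smoothed paths satisfy Assumption 1 with $B$ polynomial in $d$.*

*Suppose that an endpoint sampler makes at most $d^C$ queries of accuracy $d^{-C}$ and has total variation error at most $1/10$ on every pair $(\mu_0,\mu_1)$ in the collection. Then on some pair, with probability at least $0.7$,*

$$\|a'-a\|\ge\frac{\sqrt d}{20}=\frac{\eta}{160\sqrt{C+1}}\sqrt{\frac d{\log d}}.$$

*This holds even when the query errors are independent random noise.*

On the same paths, Theorem 1 gives plan change $\eta+\varepsilon$. The loss in part (b) is therefore caused entirely by the missing intermediate queries.

**The quadratic cost matters.** The lower bound also holds with access to the whole path of mixtures $(1-w)\mu_0+w\mu_1$, for $0.01\le w\le0.99$ (Appendix C.6). After smoothing, this path satisfies Assumption 1 and has $W_1$ length at most $\eta$. Theorem 1 thus has no analogue that bounds the mean plan change by the $W_1$ length.

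## 5 Discussion and Conclusion

For a smooth policy along a fixed observation path, a small change of law can be turned into an equally small change of plan in polynomial time. Multimodality and slow mixing do not prevent this. The sampler must remember its previous plan, and it must see the policy between the two observations. Without the intermediate observations, the worst-case loss relative to $W_\infty$ is of order $\sqrt{d/\log d}$.

The polynomial in Theorem 1 is large, and the walks are sequential. It remains open whether a comparable plan change can be reached in the few dependent calls that BATON uses.

## A Related Work

**Stability at fixed noise.** Chewi et al. (2025) bound the change of the probability-flow map by relative Fisher information. Chewi et al. (2026) obtain near-Lipschitz stability in $W_2$. Both require one target to be sufficiently regular. Optimal maps from a uniform source on a convex body have sharp Hölder exponent $1/3$ (OpenAI, 2026). Proposition 3 adapts the familiar rotating two-point example from this literature (see Mérigot et al., 2020) to arbitrary seeds.

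**Following a path of distributions.** The closest algorithmic result is that of Guo et al. (2025). They sample along a path without isoperimetry, at a cost governed by its Wasserstein action. Nitanda et al. (2026) study related tracking dynamics. These results control the law of the output. Theorem 1 also controls its distance from the input, with the optimal constant. Beigi et al. (2025) study transport in time polynomial in the dimension for product sources.

**Ideas used in RELAY.** The least-energy velocity and its Poisson equation come from Benamou & Brenier (2000) and Otto (2001). Feedback particle filters approximate the same equation with Markov kernels, under a spectral gap and with sample bounds exponential in the dimension (Taghvaei et al., 2020). Our kernel is the proximal sampler of Lee et al. (2021). Controlling an approximate Poisson solution through a negative Sobolev norm, without a gap, goes back to Kipnis & Varadhan (1986). Eq. (4) is a randomized upwind flux of the kind studied by Esposito et al. (2021). Our contribution is to combine these into a polynomial-time coupling with sharp cost.

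**Denoiser query complexity.** Anari et al. (2025), Xun & Price (2026), and Kou & Wang (2026) study the cost of producing one sample. The last two hide information in large codebooks, as we do. In Theorem 2(b), a fresh sample is easy to produce, and the difficulty lies in producing one near a given point. The noising and denoising stages of Theorem 2(a) follow the pattern of SDEdit (Meng et al., 2022).

## B Algorithm and Implementation

### B.1 Parameters

Set $H=8B^2/\varepsilon$ and $\theta=(\varepsilon/(16H))^2$. Choose $\rho$ so that $\rho^2B\le1/2$ and

$$e_*:=4\rho B^2\bar\ell+\sqrt{8\rho d\bar\ell}+\rho\sqrt d\le\frac{\varepsilon^2}{32H}.\tag{7}$$

Set $T=\lceil(2\bar\ell/(\rho\theta))^2\rceil$. Then choose $K$, $N$, and $m$, in that order, so that $\kappa\le1$, $nN\zeta\le\theta$, and

$$\sqrt\kappa\,\bar\ell+n\rho\sqrt{\frac{4TB^{12}}{K^2}+\frac{16TKB^6}{N}}+\frac{2n\rho TK}{\sqrt m}\le\frac\varepsilon4.\tag{8}$$

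All of $1/\rho,T,K,N,m$ can be taken polynomial in $d,n,B,\bar\ell,1/\varepsilon$.

Attach the step index $k$ to the quantities of Section 3. The left side of Eq. (8) bounds $\sum_k(c_k-W_k)$. Hence

$$\sum_{k\text{ in replan }r}c_k\le\ell_r+\frac\varepsilon4,\qquad\sum_{\text{all }k}c_k\le2\bar\ell.\tag{9}$$

Proposition 1 then gives

$$\sum_k\operatorname{TV}(q_kQ_k,q_{k+1})\le\frac12\Big(nN\zeta+\frac{2\bar\ell}{\rho\sqrt T}\Big)\le\theta.\tag{10}$$

### B.2 Implementation from score queries

The ideal algorithm uses $O(nNmT)$ posterior draws, values of $g$, and acceptance coins. Suppose its points lie in a ball of polynomial radius. We show that each draw and each coin can be implemented to any inverse-polynomial total variation error.

**Values of $g$.** The integrand in Eq. (3) is $2B\|x\|^2$-Lipschitz in $u$. A Riemann sum with $j$ nodes therefore has error at most $2B\|x\|^2/j+2\xi\|x\|$. The acceptance probability changes by at most $2T$ times the largest such error.

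**Posterior draws.** The posterior potential is

$$-\log p(x)+\frac{\|x-y\|^2}{2\rho^2}.$$

It is $1/(2\rho^2)$-strongly convex and has a $3/(2\rho^2)$-Lipschitz gradient. Its minimizer is the fixed point of the $\frac12$-contraction $x\mapsto y+\rho^2b(x)$. Iterating this map from $y$ converges geometrically, up to an error $2\rho^2\xi$.

We use the following result of Dalalyan (2017). For a strongly convex potential with Lipschitz gradient in dimension $d\ge2$, Langevin Monte Carlo reaches total variation $\beta$ in a number of steps polynomial in $d$, the condition number, and $1/\beta$. It starts from a Gaussian centered at the minimizer, with variance equal to the inverse smoothness constant.

Here the condition number is at most three. Each transition is Gaussian with inverse-polynomial variance, so a gradient error $\xi$ changes its law by at most a polynomial times $\xi$. An error in the initial center is handled in the same way. The iteration is a contraction plus Gaussian noise, so its queries stay in a polynomial ball except with an arbitrarily small inverse-polynomial probability.

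If any point leaves the prescribed balls, the implementation aborts and outputs zero from then on. Appendix C.3 bounds the probability of this event.

## C Theory and Proofs

We first record two consequences of Assumption 1. Since $\nabla p=pb$ is integrable, $\mathbb E_pb=0$. Thus $\|b(x)\|\le B(\|x\|+B)$, and

$$\|b(X)\|_2\le2B^2,\qquad \operatorname{TV}(p,q)\le\frac\rho2\,\mathbb E\int|\langle Z,\nabla p\rangle|\le\rho B^2.\tag{11}$$

### C.1 One step

*Proof of Proposition 1.*

**Linearization.** Let $u=\log(p'/p)$ and $U(x)=B(1+\|x\|)^2$. The unclipped integral in Eq. (3) equals $u(x)-u(0)$, and its absolute value is at most $U(x)/N$. Under both $p$ and $p'$ we have $\mathbb EU^4\le B^{12}$.

Since $\int pu\le0\le\int p'u$, it follows that $|u(0)|\le B^3/N$. So $u$ has $L^2$ norm at most $2B^3/N$ under either density. The inequality $|e^u-1-u|\le\frac12u^2(1+e^u)$ gives

$$\|p'-p-pu\|_{L^1}\le\frac{4B^6}{N^2}.$$

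Clipping changes $u-u(0)$ in $L^1(p)$ by at most

$$\frac1N\mathbb E_p[U\mathbf 1_{U>K}]\le\frac{B^{12}}{NK^3}.$$

Therefore $\|p'-p-p(g+u(0))\|_{L^1}\le\zeta/2$. Integrating shows that $|\mathbb E_pg+u(0)|\le\zeta/2$.

Put $h(y)=\mathbb E[g(X)\mid Y=y]-\mathbb E_pg$. Gaussian convolution sends $p(g-\mathbb E_pg)$ to $qh$ and contracts $L^1$. Hence

$$\|q'-q-qh\|_{L^1}\le\zeta.\tag{12}$$

**Transport controls the energy.** Inner products below are in $L^2(q)$. Since

$$\langle f_1,Pf_2\rangle=\mathbb E\big[\mathbb E[f_1(Y)\mid X]\,\mathbb E[f_2(Y)\mid X]\big],$$

the operator $P$ is self-adjoint with spectrum in $[0,1]$. Its Dirichlet form is

$$\mathcal E(f)=\langle f,(I-P)f\rangle=\mathbb E\operatorname{Var}(f(Y)\mid X)=\mathbb E\big(f(Y')-f(Y)\big)_+^2.\tag{13}$$

The last equality uses the exchangeability of $Y$ and $Y'$.

For bounded $f$, let $\tilde f(x)=\mathbb Ef(x+\rho Z)$. For a unit vector $e$,

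$$\partial_e\tilde f(x)=\frac{\mathbb E[\langle e,Z\rangle f(x+\rho Z)]}{\rho},\qquad \partial_e^2\tilde f(x)=\frac{\mathbb E[(\langle e,Z\rangle^2-1)f(x+\rho Z)]}{\rho^2}.$$

Cauchy–Schwarz gives

$$\|\nabla\tilde f(x)\|^2\le\rho^{-2}\operatorname{Var}f(x+\rho Z),\qquad \|\nabla^2\tilde f\|_{\rm op}\le2\rho^{-2}\|f\|_\infty.$$

Expand $\tilde f$ along an optimal coupling $(X,X')$ of $p$ and $p'$. This yields

$$\int f(q'-q)=\mathbb E[\tilde f(X')-\tilde f(X)]\le\frac W\rho\sqrt{\mathcal E(f)}+\frac{W^2}{\rho^2}\|f\|_\infty.\tag{14}$$

**The truncated potential.** Let $\phi=\sum_{j<T}P^jh$ and $S=\langle h,\phi\rangle$. Then $\|\phi\|_\infty\le\kappa$ and $(I-P)\phi=h-P^Th$.

For $\lambda\in[0,1]$, put $\psi(\lambda)=\sum_{j<T}\lambda^j$. We have $(1-\lambda)\psi^2\le\psi$ and $T\lambda^{2T}\le\psi$. By the spectral theorem,

$$\mathcal E(\phi)\le S,\qquad\|P^Th\|_{L^2(q)}^2\le S/T.\tag{15}$$

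Apply Eqs. (12) and (14) to $f=\phi$ to obtain

$$S\le\frac W\rho\sqrt S+\kappa\Big(\frac{W^2}{\rho^2}+\zeta\Big).$$

Solving this inequality gives

$$\rho\sqrt S\le(1+\sqrt\kappa)W+\rho\sqrt{\kappa\zeta}.\tag{16}$$

**The acceptance rule.** The estimate $\hat\phi(y)$ has mean $\phi(y)+T\mathbb E_pg$ and variance at most $\kappa^2/(4m)$. Since $z_+-(-z)_+=z$,

$$\alpha(y,y')-\alpha(y',y)=\phi(y')-\phi(y).$$

The variance bound also gives

$$\alpha(y,y')\le(\phi(y')-\phi(y))_++\frac{\kappa}{\sqrt m}.$$

This inequality and Eqs. (13), (15), and (16) prove $\rho\|\alpha\|_2\le c$.

By reversibility of $P$,

$$\frac{(qQ)(y)}{q(y)}=1+\int\big(\alpha(y',y)-\alpha(y,y')\big)P(y,dy')=1+h(y)-P^Th(y).$$

Eqs. (12), (15), and (16) now give

$$\|qQ-q'\|_{L^1}\le\zeta+\sqrt{S/T}\le\zeta+\frac{c}{\rho\sqrt T}.\qquad\square$$

### C.2 Drift and fluctuation

*Proof of Proposition 2.* For $\gamma=\mathcal N(y,\rho^2I)$, the inequalities of Talagrand (1996) and Gross (1975) state that

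$$W_2(\pi,\gamma)^2\le2\rho^2\operatorname{KL}(\pi\|\gamma)\le\rho^4\,\mathbb E_\pi\Big\|\nabla\log\frac{d\pi}{d\gamma}\Big\|^2.$$

For the posterior $\pi$ of $X$ given $Y=y$, the density $d\pi/d\gamma$ is proportional to $p$. So $W_2(\pi,\gamma)\le\rho^2I(y)$.

After adding $\rho Z'$, the conditional law of $Y'-y$ is within $W_2$ distance $\rho^2I(y)$ of $\mathcal N(0,2\rho^2I)$. The positive part of an $\mathcal N(0,2\rho^2)$ variable has $L^2$ norm $\rho$. For each unit vector $e$, Cauchy–Schwarz and $\alpha\ge0$ therefore give

$$\langle e,v(y)\rangle\le\mathbb E\big[\langle e,Y'-y\rangle_+\,\alpha(y,Y')\mid Y=y\big]\le(\rho+\rho^2I(y))\bar\alpha(y).$$

Taking the supremum over $e$ proves the first claim.

Unconditionally, $Y'-Y\sim\mathcal N(0,2\rho^2I)$. Hence

$$\mathbb E\big[\|Y'-Y\|^2\alpha(Y,Y')\big]\le2\rho^2\sqrt{d(d+2)}\,\|\alpha\|_2\le4\rho^2d\,\|\alpha\|_2.\qquad\square$$

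### C.3 The whole path

*Proof of Theorem 1.* The one-step bounds are averages under $q_k$, whereas the chain has this law only approximately. We remove a small set of runs so that the remaining law is dominated by $q_k$.

**Domination.** For the analysis only, after step $k$ declare the ideal chain dead with probability

$$\Big(1-\frac{q_{k+1}}{q_kQ_k}(y_{k+1})\Big)_+,$$

using an independent coin. Let $\chi_k$ indicate that the chain has not died by time $k$.

By induction, the sub-probability density of $y_k$ on $\{\chi_k=1\}$ is at most $q_k$. Indeed, a step sends it to a density at most $q_kQ_k$, and the coin reduces it to at most $q_{k+1}$. The probability of dying at that step is at most $\operatorname{TV}(q_kQ_k,q_{k+1})$. By Eq. (10), the chain dies with probability at most $\theta$.

**Implementation error.** While the chain is alive, every point in its proposals and walks has a sub-probability law dominated by the current $p$ or $q$. This holds because $q$ is invariant for $P$.

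By Markov's inequality and a union bound, these points all lie in a ball of polynomial radius except with probability $\theta/2$. By Appendix B.2, the implemented draws and coins can be coupled with the ideal ones at a further total failure probability $\theta/2$.

Let $\mathcal F$ be the event that the chain dies or the two runs differ. Then $\Pr(\mathcal F)\le2\theta$.

**The law of the output.** By Eq. (10), the ideal $y_{rN}$ is within total variation $\theta$ of $q_{rN}$. Eq. (11) compares $q_{rN}$ with $p_r$. Projection changes $p_r$ by at most $B/H$. The total error is at most

$$3\theta+\rho B^2+B/H\le\varepsilon.$$

**The plan change.** The sums below run over the steps of replan $r$. Define

$$V=\sum_k\chi_k\,\rho\,\bar\alpha_k(y_k),\qquad M=\sum_k\chi_k\big(y_{k+1}-y_k-v_k(y_k)\big),$$

$$E=\|M\|+\sum_k\chi_k\,\rho^2I_k(y_k)\bar\alpha_k(y_k)+\|y_0-a_0\|.$$

Domination, Minkowski's inequality, Proposition 1, and Eq. (9) give

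$$\|V\|_2\le\sum_kc_k\le\ell_r+\varepsilon/4.$$

The terms of $M$ are martingale differences. By Proposition 2,

$$\mathbb E\|M\|^2\le4\rho d\sum_kc_k\le8\rho d\bar\ell.$$

By Cauchy–Schwarz and Eq. (11), the second term of $E$ has mean at most $2\rho B^2\sum_kc_k\le4\rho B^2\bar\ell$. Thus $\mathbb EE\le e_*$.

Outside $\mathcal F$, Proposition 2 gives

$$\|y_{rN}-y_{(r-1)N}\|+\|y_0-a_0\|\le V+E.$$

The projection is nonexpansive, and all outputs lie in the ball of radius $H$. Consequently,

$$\|a_r-a_{r-1}\|\le V+\min\{E,2H\}+2H\mathbf 1_{\mathcal F}+\|a_0-\Pi a_0\|.$$

The last term is needed only for $r=1$, and it is at most $\|a_0\|^2/H$. The last three terms have $L^2$ norms at most

$$\sqrt{2He_*}\le\frac\varepsilon4,\qquad 2H\sqrt{2\theta}\le\frac\varepsilon4,\qquad \frac{B^2}{H}=\frac\varepsilon8.$$

This proves Eq. (6). The resource bounds follow from Appendix B. $\square$

### C.4 Fixed noise

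*Proof of Proposition 3.* In the plane,

$$\Pr(\|\sigma Z\|>1/4)=e^{-1/(32\sigma^2)}=\frac1{4n}.$$

By a union bound, with probability at least $1/2$, each $a_r$ with $0\le r<n$ is within $1/4$ of one of $\pm e_{\pi r/n}$.

The observations $o_n$ and $o_0$ coincide, so $a_n=a_0$. But $e_\pi=-e_0$. The sign of the nearby mode must therefore change between two consecutive indices, and at that index

$$\|a_r-a_{r-1}\|\ge2\cos\frac{\pi}{2n}-\frac12>1.$$

Thus $\sum_r\mathbb E\|a_r-a_{r-1}\|^2\ge1/2$, which proves the lower bound.

Rotating the two centers shows that $\ell_r\le\pi/n$. The score is

$$\frac{e_o\tanh(\langle e_o,x\rangle/\sigma^2)-x}{\sigma^2},$$

so Assumption 1 holds with $B$ polynomial in $\log n$. Apply Theorem 1 with $\varepsilon=1/(4n)$. $\square$

### C.5 The endpoint algorithm

*Proof of Theorem 2(a).* Set $\tau^2=\eta^2/\log d$ and $t=\sigma^2+\tau^2$. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, and put $p=\mu*\gamma_t$ and $p'=\nu*\gamma_t$.

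**The mixture path is short.** Take a coupling $(A,A+U)$ of $\mu$ and $\nu$ with $\|U\|\le\eta$. Then $p'-p=-\nabla\cdot F$, where

$$F(x)=\mathbb E\int_0^1U\,\gamma_t(x-A-uU)\,du.$$

Completing the square gives

$$\gamma_t(x-A-uU)=e^{u(1-u)\|U\|^2/(2t)}\,\gamma_t(x-A)^{1-u}\,\gamma_t(x-A-U)^u.$$

The exponential is at most $d^{1/8}$. The weighted arithmetic–geometric mean inequality yields

$$\|F\|\le\eta d^{1/8}\,\frac{p+p'}{2}.$$

A path that solves a continuity equation has $W_2$ length at most the time integral of the $L^2$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). For $(1-w)p+wp'$, the velocity is $F/((1-w)p+wp')$. The length is therefore at most

$$\int_0^1\frac{\eta d^{1/8}}{\sqrt{2\min\{w,1-w\}}}\,dw=2\eta d^{1/8}.$$

**The mixture path can be queried.** For $\delta\le1/2$, put $\Lambda=R^2/(2t)+\log(1/\delta)$ and

$$p_s\ \propto\ \frac p{p(0)}+e^{\Lambda(2s-1)}\frac{p'}{p'(0)},\qquad 0\le s\le1.$$

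Since $|\log(p'(0)/p(0))|\le R^2/(2t)$, the weight of $p'$ increases from at most $\delta$ to at least $1-\delta$.

The score is $b+\omega(b'-b)$, where $\omega(x)$ is the logistic function of

$$\Lambda(2s-1)+\int_0^1\langle b'(ux)-b(ux),x\rangle\,du.$$

On a ball of polynomial radius, a Riemann sum computes this score from endpoint queries. Its derivative in $s$ has norm at most $\Lambda R/t$. Together with Eq. (2) and the bounded supports, this verifies Assumption 1 with polynomial $B$.

**The denoising path.** The path $\nu*\mathcal N(0,(\sigma^2+(1-s)^2\tau^2)I)$ has length at most $\tau\sqrt d$, by scaling one Gaussian vector. It also satisfies Assumption 1 with polynomial $B$. This follows from Eq. (2) and the identity

$$\partial_tD_t(x)=\frac{\operatorname{Cov}\big(A,\ \|A\|^2-2\langle x,A\rangle\mid x\big)}{2t^2}.$$

**The algorithm.** There are three stages.

1. Set $x_1=a+\tau Z$. This has law $p$.
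2. Run RELAY from $x_1$ along the mixture path with accuracy $\delta$, obtaining $x_2$.
3. Run RELAY from $x_2$ along the denoising path with accuracy $\varepsilon/4$, obtaining $a'$.

Since $p\le2p_0$, Theorem 1 gives $\|x_2-x_1\|_2\le\sqrt2(2\eta d^{1/8}+\delta)$. The law of $x_2$ is within total variation $3\delta$ of $p'$.

Couple $x_2$ with an exact draw from $p'$, and run the third stage on both so that the runs coincide when the inputs do. The output $a'$ lies in a ball whose radius $H$ does not depend on $\delta$. The event that the inputs differ thus contributes at most

$$\big(H+(\mathbb E\|a\|^4)^{1/4}\big)(3\delta)^{1/4}$$

to $\|a'-a\|_2$. For a sufficiently small inverse-polynomial $\delta$, the total variation error is at most $\varepsilon$, and

$$\|a'-a\|_2\le2\tau\sqrt d+2\sqrt2\,\eta d^{1/8}+\varepsilon\le5\eta\sqrt{d/\log d}+\varepsilon.\qquad\square$$

### C.6 The endpoint lower bound

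*Proof of Theorem 2(b).* We use the spherical cap bound (Ball, 1997). If $u$ is uniform on the sphere of radius $\eta$, $e$ is a unit vector, and $0\le\beta<1$, then

$$\Pr(\langle u,e\rangle\ge\beta\eta)\le e^{-d\beta^2/2}.$$

**Construction.** Let $\mathcal C$ be a maximal $\sqrt d/10$-separated subset of the ball of radius $\sqrt d$. By maximality and a volume comparison, $|\mathcal C|\ge10^d$.

For $c\in\mathcal C$, draw $u_c$ independently and uniformly on the sphere of radius $\eta$. Let $\lambda$ be uniform on the ball of radius $3\sqrt d$, and set

$$\mu_s=\frac{0.9}{|\mathcal C|}\sum_c\delta_{c+su_c}+\frac{0.05}{|\mathcal C|}\sum_c\delta_c+0.05\,\lambda.$$

Each point moves with a velocity $\dot A$ of norm at most $\eta$, which gives the $W_\infty$ bound. Moreover,

$$\partial_sD_{\sigma^2}(x)=\mathbb E[\dot A\mid x]+\sigma^{-2}\operatorname{Cov}\big(A,\langle x-A,\dot A\rangle\mid x\big).$$

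With Eq. (2), this verifies Assumption 1 with $B$ polynomial in $d$.

Each query returns the exact denoiser plus independent uniform noise on $[-\xi/\sqrt d,\xi/\sqrt d]^d$, where $\xi=d^{-C}$.

The law $\mu_0$ does not depend on the shifts. With probability $0.95$, the input is $a=c+\sigma Z$ for a codeword $c$. Condition on this event, on $a$ and $c$, and on all shifts except $u=u_c$. Put $z=c+u$.

**One query reveals almost nothing about $u$.** Fix a query $(y,t)$ to $\mu_1$. Let $\pi$ be the posterior weight of the atom at $z$. We consider three cases.

1. Suppose $\|y-z\|\ge\sqrt d/2$. Take the ball of radius $\sqrt d/2$ whose center lies at that distance from $z$, in the direction of $y$. It is inside the support of $\lambda$, has $\lambda$-mass $6^{-d}$, and contains only points at least as close to $y$ as $z$ is. Thus $\pi\le18(0.6)^d$.

2. Suppose $t\ge1$. By Jensen's inequality, the average likelihood over the ball of radius $\sqrt d/2$ around $z$ is at least $e^{-d/8}$ times the likelihood at $z$. Thus $\pi\le18(0.6e^{1/8})^d\le18(0.7)^d$.

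3. Otherwise, $t<1$ and $\|y-c\|\le\sqrt d$. Comparison with the unshifted atom at $c$ gives
$$\pi\le18\exp\Big(\frac{\langle y-c,u\rangle-\eta^2/2}{t}\Big).$$
For any fixed $y$ with $\|y-c\|\le\sqrt d$, the cap bound gives $\Pr(\langle y-c,u\rangle>\eta^2/4)\le e^{-\eta^2/32}$. Outside this event, $\pi\le18e^{-\eta^2/4}$.

For large $d$, these cases give

$$\mathbb E_u\pi\le37e^{-\eta^2/32}=37d^{-2C-2}.\tag{17}$$

**Adaptive queries.** Simulate the sampler with the atom at $z$ deleted from $\mu_1$. The simulated queries and output are independent of $u$.

Deleting the atom changes the denoiser by at most $6\sqrt d\,\pi$. This changes the law of the noisy answer by at most $3d^{3/2}\pi/\xi$ in total variation. Couple the real and simulated runs until their first difference, and apply Eq. (17) to each simulated query. The runs differ with probability at most

$$d^C\cdot3d^{3/2+C}\cdot37d^{-2C-2}=o(1).$$

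For fixed $a'$, the event $\|a'-z\|\le2$ forces $u$ to have a component of at least $\eta-4\ge\eta/2$ along $a'-c$. Its probability is at most $e^{-d/8}$. The real output is therefore within distance two of $z$ with probability $o(1)$.

**Conclusion.** Remove the conditioning. A correct sample is within distance two of some shifted codeword with probability at least $0.9-o(1)$. The output has this property with probability at least $0.8-o(1)$.

Hence, with probability at least $0.75-o(1)$, the input is within distance two of a codeword $c$, and the output is within distance two of $c'+u_{c'}$ for some $c'\ne c$. On this event,

$$\|a'-a\|\ge\frac{\sqrt d}{10}-\eta-4\ge\frac{\sqrt d}{20}.$$

Averaging over the shifts gives one fixed choice for which this has probability at least $0.7$. $\square$

**Mixture paths.** In $(1-w)\mu_0+w\mu_1$, the atom at $z$ is no heavier than in $\mu_1$, and the two comparison components are no lighter. Eq. (17) therefore holds for queries at every $w$.

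Replacing the endpoints by $w=0.01$ and $w=0.99$ costs at most $0.03$ in the final probability, which remains above $0.7$. On this interval, the derivative of the score in $w$ has norm at most

$$\frac{R}{2\sigma^2w(1-w)},$$

so Assumption 1 holds with polynomial $B$. By Kantorovich duality, two smoothed mixtures are at $W_1$ distance at most $\eta|w-w'|$. This proves the last claim of Section 4.2.

## D Limitations

Theorem 1 controls the marginal law of each plan along observations that do not depend on the sampler's randomness. It does not preserve the joint law of a closed-loop rollout. It applies to a single closed-loop replan only if, conditionally on the information that determines the path, the carried plan has law $p_0$.

We address the part of the plan change caused by the observation. The horizon shift, tail completion, and self-consistency terms in BATON's analysis are not covered.

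The scores must be those of the densities $p_s$, up to a small uniform error. An $L^2$ training guarantee is not sufficient for our proof. The Wasserstein length can also be very large when weight passes between well-separated modes, and Theorem 1 then gives no useful bound.

The matching bounds in Theorem 2 use $W_\infty$ as the benchmark. The lower bound also applies to every $W_p$ benchmark, but we do not prove a matching upper bound for those. It does not cover queries of exponential precision.
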